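# Sharp Limits on Alleviating Degree Bias in Linearized Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Subramonian, Kang, and Sun trace the degree bias of graph neural networks (GNNs) to collisions of random walks, and recommend raising the inverse collision probability of low-degree nodes. We determine how far it can be raised in their linearized models, in the worst case over connected graphs with $N$ nodes and minimum degree $d$. For the random walk filter the answer is $\Theta(d)$, which one layer already attains. No depth and no choice of weights improves on this, even if every node has its own weights. For the symmetric filter the answer is $\Theta(d^{1/3}N^{2/3})$ at unbounded depth. At depth $L$ it is $\Theta(d^{3/7}(L/\log N)^{4/7})$, for $L$ between $d\,\mathrm{polylog}\,N$ and a fixed power of $N$. We also find the unbounded-depth exponent for every normalization between the row-stochastic and column-stochastic ones. The hard instances apply to every labeling, and the matching guarantees hold under perfect homophily.

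## 1 Introduction

GNNs tend to classify nodes with few neighbors less accurately than nodes with many [2]. Subramonian, Kang, and Sun [1] explain this through a signal-to-noise ratio $R_i$ that controls the error at node $i$. They bound $R_i$ from below by the inverse probability that two random walks from $i$ collide, for both the random walk filter (**RW**) and the symmetric filter (**SYM**). They propose increasing this quantity for low-degree nodes, and leave open its rigorous connection to degree.

Depth looks like a way to increase it, since a node with two neighbors may have the whole network within two hops. To see that this can fail, consider the friendship graph, in which $n$ triangles share one hub. One RW layer reduces the hub's noise variance by a factor of $2n$. We show that at any other node, a linearized RW model reduces it by a factor of at most $11$, whatever its depth and weights and however large $n$ is.

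We therefore ask what these models can guarantee to their worst-served node. Table 1 gives the answer. The bounds in [1] have the same form for RW and SYM, but the best possible guarantees differ polynomially. We treat unbounded depth in §4 and bounded depth in §5, and draw consequences for mitigation in §6.

**Table 1:** Largest inverse collision probability that can be guaranteed to all nodes of every connected graph with $N$ nodes and minimum degree at least $d$. The last row has a $\log N$ gap at the single value $\gamma=1-1/\sqrt2$.

| Filter | Depth $L$ | Optimal guarantee | Source |
|---|---|---|---|
| RW | any $L\ge1$ | $\Theta(d)$ | Theorem 1 |
| SYM | $d\log^{16}N\le L\le N^{1/30}$ | $\Theta\big(d^{3/7}(L/\log N)^{4/7}\big)$ | Theorems 3, 4 |
| SYM | unbounded | $\Theta\big(d^{1/3}N^{2/3}\big)$ | Theorem 2 |
| $D^{\gamma-1}AD^{-\gamma}$ | unbounded | $\Theta\big(d\,(N/d)^{\min\{2\gamma,\,1/(2-\gamma)\}}\big)$ | Theorem 2 |

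## 2 Background and Related Work

Remedies for degree bias include degree-specific parameters [2] and renormalized filters that favor the worst-off nodes [3]; see [1] for a survey. Denoising by graph filters has been bounded through return probabilities [4] and analyzed on block models [5]. The effect of the normalization exponent on degree-wise accuracy has been measured empirically [6]. These works do not optimize over all weights on a worst-case graph.

Golub and Jackson [7] show that the limit of repeated averaging stays noisy when a few nodes hold much of the stationary distribution. This does not constrain a trained model. On a star, for example, two RW layers give each leaf the average of all leaves. Berthier, Bach, and Gaillard [8] optimize over polynomials, but for symmetric stochastic matrices on graphs of given spectral dimension.

Our unbounded-depth examples use the classical fact that an eigenvector vanishing at a node cannot be observed there [9, 10]. A recent construction [11] uses an eigenvalue shared by signal and noise to separate filters on fixed-degree graphs. The degenerate spectrum of the friendship graph is also known [12]. We determine the largest statistical loss that such degeneracies can cause.

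At bounded depth, we use the method of Nash inequalities [13] and the Chebyshev approximation of matrix powers [14, 15]. The closest universal bound we know is that of Barnes and Feige [16]: a random walk visits $k$ distinct nodes in expected time $O(k^3)$, which is tight on lollipop graphs. Lollipops are extremal for our problem too, with different proportions and a different exponent. To our knowledge, the sharp bounds in Table 1 are new.

## 3 Preliminaries

All proofs are in Appendix A. Let $G=(V,E)$ be a simple connected graph on $N\ge2$ nodes, with adjacency matrix $A$, degree matrix $D$, and degrees $d_j\ge d\ge1$. For $\gamma\in[0,1]$, let
$$P_\gamma=D^{\gamma-1}AD^{-\gamma}.$$
RW is $P_0$, and SYM is $S=P_{1/2}$. We write $\|\cdot\|$ for the Euclidean or operator norm, and $c,C$ for positive absolute constants that may change between occurrences.

The linearized model of [1] computes logits $Z=\sum_{l=0}^L P^lXW^{(l)}$ from a filter $P$ and independent node features $X_j$. As in [1], the weights are held fixed when taking moments. We consider two classes whose features have means $\pm\mu$ and common invertible covariance $\Sigma$, and put $\mathrm{snr}=\mu^T\Sigma^{-1}\mu$.

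Let $R_i$ be the squared mean of $Z_{i,1}-Z_{i,2}$ divided by its variance. If the mean has the correct sign, the error at $i$ is at most $1/(1+R_i)$ [1, Theorem 1]. For Gaussian features, the error is at least $\Phi(-\sqrt{R_i})$, where $\Phi$ is the normal distribution function.

For $v\in\mathbb R^V$, define
$$I(v)=\frac{\big(\sum_j v_j\big)^2}{\|v\|^2},\qquad \bar I(v)=\frac{\|v\|_1^2}{\|v\|^2}\ge I(v),$$
with both equal to $0$ at $v=0$. For a real polynomial $p$, let $I_i(p)$ and $\bar I_i(p)$ be their values at row $i$ of $p(P)$. We call $I_i(p)$ the *inverse collision probability* of $p$ at $i$. For RW and $p(x)=x^l$, it equals the quantity $1/\alpha_i^{(l)}$ of [1]. For general $p$, it also accounts for cancellation between hops.

**Lemma 1.** *For every choice of weights, there is a polynomial $p$ of degree at most $L$ such that $R_i\le\mathrm{snr}\cdot\bar I_i(p)$ for all nodes and all labelings. If all nodes share a class, then $R_i\le\mathrm{snr}\cdot I_i(p)$, and every $p$ of degree at most $L$ is realized with equality by some weights.*

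Thus, upper bounds on $\bar I_i$ limit the model at every level of homophily. Lower bounds on $I_i$ are attained under perfect homophily. The filters in our guarantees have positive row sums, so the mean has the correct sign.

## 4 Degree Bias at Unbounded Depth

We begin with a certificate that bounds all polynomials at once.

**Lemma 2.** *Let $g$ be an eigenvector of $P_0$ with $g_i=0$, and let $f=\mathbf 1-D^\gamma g$. For the filter $P_\gamma$, every polynomial $p$ satisfies $I_i(p)\le\|f\|^2$. Suppose also that any node outside a set $\mathcal U$ can be mapped to any other such node by an automorphism fixing $i$. Then*
$$\bar I_i(p)\le\big(\|f\|+2\sqrt{|\mathcal U|}\big)^2.$$

Intuitively, node $i$ cannot distinguish a signal present at every node from the signal $f$, which may occupy only a few.

### 4.1 Random Walk Graph Filter

One RW layer gives every node $I_i=d_i$. Let $F_{k,n}$ consist of $n$ disjoint copies of $K_{k,k}$ and $k$ hubs, each adjacent to every node of every copy. This graph has diameter at most two, and $F_{1,n}$ is the friendship graph.

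**Theorem 1.** *For RW on $F_{k,n}$, every non-hub node $i$ has degree $d_i=2k$, and every polynomial $p$ satisfies*
$$I_i(p)\le 5.5\,d_i,\qquad \bar I_i(p)\le 23\,d_i.$$

With Gaussian features, all but $k$ nodes therefore have error at least $\Phi(-\sqrt{23\,d_i\,\mathrm{snr}})$. In contrast, under perfect homophily one layer makes the hubs' error exponentially small in $N$. Since the theorem covers every polynomial, node-specific weights do not close the gap.

This qualifies hypothesis **(H1)** in the survey of [1], which attributes degree bias to uninformative neighborhoods. Every node of $F_{k,n}$ has the same two-hop neighborhood, and the disparity comes from the filter.

### 4.2 Symmetric Graph Filter and Other Normalizations

When $\gamma>0$, the filter discounts messages from hubs. Define
$$\kappa(\gamma)=\min\Big\{2\gamma,\ \frac1{2-\gamma}\Big\}.$$

**Theorem 2.** *Consider the filter $P_\gamma$, where $\gamma\in[0,1]$.*

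*(a) For every $G$, some polynomial $p$ of degree less than $N$ satisfies $I_i(p)\ge c_\gamma\, d\,(N/d)^{\kappa(\gamma)}$ at all nodes. Here $c_\gamma>0$ depends only on $\gamma$, except that it is $c/\log N$ when $\gamma=1-1/\sqrt2$.*

*(b) For all $N\ge d\ge1$, there is a connected graph with between $N$ and $20N$ nodes and minimum degree at least $d$, in which at least half of the nodes have degree at most $d+1$ and satisfy $\bar I_i(p)\le C\,d\,(N/d)^{\kappa(\gamma)}$ for every polynomial $p$.*

For SYM, the guarantee is $\Theta(d^{1/3}N^{2/3})$. RW is the only member of the family whose guarantee does not grow with $N$. The hard instance changes at $\gamma=1-1/\sqrt2$. Below this value it has a few very large hubs, and above it has a dense core.

## 5 Degree Bias at Bounded Depth

Theorem 1 settles RW at every depth. For SYM, it remains to ask how quickly depth helps. We first show that a nonnegative vector which SYM nearly preserves must be spread out.

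**Lemma 3.** *Let $0<\lambda\le1/(8d^2)$. If $v\ge0$ is nonzero and $v^TSv\ge(1-\lambda)\|v\|^2$, then*
$$I(v)\ge c\min\big\{d^{3/7}\lambda^{-2/7},\ d^{1/3}N^{2/3}\big\}.$$

An accelerated lazy walk reaches $\lambda=O((\log N/L)^2)$ in $L$ layers, which gives the following guarantee.

**Theorem 3.** *Let $L\ge12\,d\log N$. There is a polynomial $p$ of degree at most $L$, depending only on $N$ and $L$, such that for SYM on every $G$, all nodes satisfy*
$$I_i(p)\ge c\min\big\{d^{3/7}(L/\log N)^{4/7},\ d^{1/3}N^{2/3}\big\}.$$

Our main lower bound shows that fitting the weights to the graph cannot improve either exponent in the first term, or remove the logarithm.

**Theorem 4.** *Let $N$ be sufficiently large and $d\log^{16}N\le L\le N^{1/30}$. There is a connected graph with between $N$ and $2N$ nodes and minimum degree $d$ on which the following holds for SYM. For every polynomial $p$ of degree at most $L$, some node $i$ of degree $d$ satisfies*
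$$\bar I_i(p)\le C\,d^{3/7}(L/\log N)^{4/7}.$$

To see where $4/7$ comes from, take $d=1$. Join a dense cluster of $m$ nodes to a huge clique by a path of length $m^{3/2}$. This creates an approximate eigenvector with $\bar I$ of order $m$ and eigenvalue about $1-m^{-7/2}$. The clique's signal arrives attenuated by a power of $N$. Amplifying it past a whole range of such eigenvalues requires degree about $m^{7/4}\log N$. A polynomial can vanish at any one eigenvalue, so the proof uses many clusters whose eigenvalues are too closely spaced to avoid.

## 6 Consequences for Addressing Degree Bias

These results quantify what several interventions can promise in the worst case.

- **Raising the minimum degree.** The guarantee grows linearly in $d$ for RW. For SYM, it grows as $d^{3/7}$ at bounded depth and $d^{1/3}$ at unbounded depth.
- **Adding layers.** Depth improves the RW guarantee by at most a constant factor. For SYM, in the range of Theorem 4, securing $I_i\ge K$ at every node takes $\Theta(K^{7/4}d^{-3/4}\log N)$ layers.
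- **Giving low-degree nodes their own weights.** This does not improve the unbounded-depth exponents. The guarantees use shared weights, while the hard instances in §4 apply to each node separately.
- **Normalizing by the sender's degree.** Every $\gamma>0$ yields a guarantee that is polynomial in $N$, and only $\gamma=1$ yields a linear one.

## 7 Conclusion

We have determined the worst-case inverse collision probability attainable by the linearized models of [1]. RW can confine nearly every node to a constant multiple of its degree, even in a graph of diameter two. SYM always escapes this limit, with sharp exponents $4/7$ in the depth and $2/3$ in the graph size. Appendix B discusses what remains open.

# Appendix

## A Proofs

Let $T_l$ and $U_l$ be the Chebyshev polynomials. We use the following classical facts [17]. If $\deg q\le L$ and $|q|\le1$ on $[-1,1]$, then:

- $|q'|\le L^2$ on $[-1,1]$ (Markov);
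- $|\frac{d}{d\theta}q(\cos\theta)|\le L$ (Bernstein);
- $|q(x)|\le T_L(|x|)$ for $|x|\ge1$;
- the coefficients of $q$ in the basis $(T_l)$ are at most $2$ in absolute value.

We write $\mathrm{vol}(\mathcal U)=\sum_{j\in\mathcal U}d_j$ and $\mathcal E(g)=\sum_{uw\in E}(g_u-g_w)^2$. If $v=D^{1/2}g$, then $\mathcal E(g)=\|v\|^2-v^TSv$.

### A.1 Lemma 1

*Proof.* An invertible linear change of features can be absorbed in the weights. We may therefore assume that $\Sigma$ is the identity and $\mu=\sqrt{\mathrm{snr}}\,e_1$. Put $p_r(x)=\sum_l(W^{(l)}_{r,1}-W^{(l)}_{r,2})x^l$. Then
$$Z_{i,1}-Z_{i,2}=\sum_r\sum_j p_r(P)_{ij}X_{jr}.$$
For labels $y_j\in\{\pm1\}$, the mean is $\sqrt{\mathrm{snr}}\sum_jp_1(P)_{ij}y_j$ and the variance is $\sum_r\sum_jp_r(P)_{ij}^2$. Both inequalities follow with $p=p_1$. For constant labels, equality holds when $p_r=0$ for all $r>1$. ∎

### A.2 Lemma 2

*Proof.* Let $v$ be row $i$ of $p(P_\gamma)$. Since $P_\gamma=D^\gamma P_0D^{-\gamma}$, the vector $D^\gamma g$ is an eigenvector of $P_\gamma$ that vanishes at $i$. Hence $\langle v,D^\gamma g\rangle=0$, and
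$$|\langle v,\mathbf 1\rangle|=|\langle v,f\rangle|\le\|f\|\|v\|.$$
Under the symmetry assumption, $v$ is constant outside $\mathcal U$. Therefore
$$\|v\|_1\le|\langle v,\mathbf 1\rangle|+2\|v\mathbf 1_{\mathcal U}\|_1\le\big(\|f\|+2\sqrt{|\mathcal U|}\big)\|v\|.\qquad∎$$

### A.3 Theorem 1

*Proof.* Let $\mathcal C$ be the set of hubs. Let $\mathcal A\ni i$ and $\mathcal B$ be the two sides of the copy containing $i$.

Half of the neighbors of each non-hub are hubs, and no two hubs are adjacent. Thus $\mathbf 1-3\cdot\mathbf 1_{\mathcal C}$ is an eigenvector of $P_0$ with eigenvalue $-1/2$. So is $\mathbf 1_{\mathcal A}-\mathbf 1_{\mathcal B}$, whose contributions cancel at each hub. The combination
$$g=(2k)^{-\gamma}\big(\mathbf 1-3\cdot\mathbf 1_{\mathcal C}-\mathbf 1_{\mathcal A}+\mathbf 1_{\mathcal B}\big)$$
vanishes at $i$. Hubs have degree $2kn$, so
$$f=(1+2n^\gamma)\mathbf 1_{\mathcal C}+\mathbf 1_{\mathcal A}-\mathbf 1_{\mathcal B},\qquad\|f\|^2\le11kn^{2\gamma}.$$
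Lemma 2 with $\mathcal U=\mathcal A\cup\mathcal B\cup\mathcal C$ gives
$$I_i(p)\le11kn^{2\gamma},\qquad \bar I_i(p)\le(\sqrt{11}+2\sqrt3)^2kn^{2\gamma}\le46kn^{2\gamma}.\tag{1}$$
Setting $\gamma=0$ proves the theorem. ∎

### A.4 Theorem 2

*Proof of (a).* Choose $p$ with $p(1)=1$ that vanishes at all other eigenvalues of $P_0$. Put $a=1-\gamma$. Every row of $p(P_\gamma)$ is a positive multiple of $(d_j^a)_j$, so
$$I_i(p)=\frac{s^2}{\sum_jd_j^{2a}},\qquad\text{where } s=\sum_jd_j^a\ge Nd^a.$$
If $a=0$, this equals $N$. Assume $a>0$.

For each power of two $x\le N$, let $n_x$ count the nodes with degree in $[x,2x)$. Clearly $n_x\le s/x^a$. Because the graph is simple, counting the edges at these nodes from their other endpoints gives
$$xn_x\le\sum_j\min\{d_j,n_x\}\le s\,n_x^{1-a}.$$
Thus $n_x\le(s/x)^{1/a}$ as well, and
$$\sum_jd_j^{2a}\le4\sum_x\min\big\{sx^a,\ s^{1/a}x^{2a-1/a}\big\}.$$

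If $a<1/\sqrt2$, the first term increases geometrically in the dyadic index and the second decreases geometrically. Splitting at $x=s^{1/(1+a)}$ bounds the sum by $C_\gamma s^{(1+2a)/(1+a)}$. Hence
$$I_i(p)\ge c_\gamma s^{1/(1+a)}\ge c_\gamma d\,(N/d)^{1/(2-\gamma)}.$$

If $a>1/\sqrt2$, the second terms sum to at most $C_\gamma s^{1/a}N^{2a-1/a}$. Hence
$$I_i(p)\ge c_\gamma s^{2-1/a}N^{1/a-2a}\ge c_\gamma d\,(N/d)^{2\gamma}.$$
If $a=1/\sqrt2$, the same calculation applies with $O(\log N)$ equal terms. ∎

*Proof of (b).* If $\kappa(\gamma)=2\gamma$, apply (1) with $k=\lceil d/2\rceil$ and $n=\lceil N/d\rceil$.

Otherwise, put $q=\lceil(N/d)^{1/(2-\gamma)}\rceil$ and $t=\lceil q^{1-\gamma}\rceil+1$, so that $2\le t\le3q^{1-\gamma}$. Take a complete bipartite graph with sides $\mathcal X,\mathcal Y$ of size $qd$. Split $\mathcal X$ into $q$ groups of size $d$, and join each group completely to its own set of $td$ new nodes. Let $\mathcal O$ be the set of all new nodes. They have degree $d$ and make up at least half of the $qd(t+2)\in[N,20N]$ nodes.

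Fix $i\in\mathcal O$ and another node $i'\in\mathcal O$ with the same neighbors. The vector
$$g=d^{-\gamma}\big(\mathbf 1_{\mathcal O}-(t/q)\mathbf 1_{\mathcal Y}-e_i+e_{i'}\big)$$
satisfies $Ag=0$ and $g_i=0$. It gives
$$f=\mathbf 1_{\mathcal X}+(1+tq^{\gamma-1})\mathbf 1_{\mathcal Y}+e_i-e_{i'},\qquad\|f\|^2\le19qd.$$
Let $\mathcal U$ consist of $\mathcal X$, $\mathcal Y$, and the set of $td$ new nodes containing $i$. Then $|\mathcal U|\le5qd$, and Lemma 2 gives $\bar I_i(p)\le Cqd$. ∎

### A.5 Lemma 3

*Proof.* Normalize $\|v\|=1$. Put $g=D^{-1/2}v$, $K=I(v)$, and $M=\max_jg_j$. Then $\sum_j\sqrt{d_j}\,g_j=\sqrt K$ and $\mathcal E(g)\le\lambda$. We first show that $M\ge c/K$.

For a set $\mathcal U$, let $s=s(\mathcal U)=\sum_{j\in\mathcal U}\sqrt{d_j}$. At most $s^{2/3}$ of its nodes have degree above $s^{2/3}$, and the others have total degree at most $s^{4/3}$. So $\mathcal U$ spans at most $\frac32s^{4/3}$ edges. Writing $\partial\mathcal U$ for its edge boundary, we obtain
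$$\mathrm{vol}(\mathcal U)\le3s(\mathcal U)^{4/3}+|\partial\mathcal U|.$$
The level sets $\mathcal U_t=\{g>t\}$ satisfy $s(\mathcal U_t)\le\sqrt K/t$. Therefore
$$1=\int_0^M2t\,\mathrm{vol}(\mathcal U_t)\,dt\le9(KM)^{2/3}+\sum_{uw\in E}|g_u^2-g_w^2|.$$
By Cauchy–Schwarz, the last sum is at most $\sqrt{2\lambda}\le1/2$. Thus $M\ge c/K$. We now distinguish three cases.

If $g>M/2$ everywhere, then $\sqrt K\ge N\sqrt d\,M/2$. Hence $K\ge cd^{1/3}N^{2/3}$.

If some edge has $|g_u-g_w|\ge M/4$, then $\lambda\ge M^2/16$. Hence $K\ge c\lambda^{-1/2}\ge cd^{3/7}\lambda^{-2/7}$, using $\lambda\le d^{-2}$.

Otherwise, take a shortest path $u_0,\dots,u_\ell$ from a maximizer of $g$ to the set $\{g\le M/2\}$. Cauchy–Schwarz along the path gives $\lambda\ge M^2/(4\ell)$. The nodes $u_0,u_3,u_6,\dots$ preceding $u_\ell$ have disjoint neighborhoods, on which $g>M/4$. Hence $\sqrt K\ge\ell d^{3/2}M/12$. Multiplying the two inequalities gives
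$$\lambda\sqrt K\ge d^{3/2}M^3/48\ge cd^{3/2}K^{-3},$$
so $K\ge cd^{3/7}\lambda^{-2/7}$. ∎

### A.6 Theorem 3

*Proof.* Let $Q=(\mathrm{Id}+S)/2$, $t=\lfloor L^2/(4\log N)\rfloor$, and $u=Q^te_i\ge0$. Projecting onto the eigenvector $D^{1/2}\mathbf 1$ gives $\|u\|^2\ge d_i/\mathrm{vol}(V)\ge N^{-2}$.

Since $Q$ is positive semidefinite, Jensen's inequality gives $(Q^{2t+1})_{ii}\ge((Q^{2t})_{ii})^{1+1/(2t)}$. Thus $u^TQu\ge N^{-1/t}\|u\|^2$, and
$$1-\frac{u^TSu}{\|u\|^2}\le\frac{2\log N}{t}\le\frac{16\log^2N}{L^2}\le\frac1{9d^2}.$$
Lemma 3 with $\lambda=16\log^2N/L^2$ gives the claimed bound for $I(u)$.

We reduce the degree as in [14, 15]. Let $Y+t$ be binomial with parameters $(2t,1/2)$. Then $((1+x)/2)^t=\mathbb E\,T_{|Y|}(x)$. Define
$$p(x)=\mathbb E\big[T_{|Y|}(x)\mathbf 1\{|Y|\le L\}\big].$$
By Hoeffding's inequality, the truncation error on $[-1,1]$ is at most $2e^{-L^2/t}\le2N^{-4}$. So $v=p(S)e_i$ satisfies $\|v-u\|_1\le2N^{-7/2}\le\|u\|/2$. It follows that $\sum_jv_j\ge\|u\|_1/2$ and $\|v\|\le\frac32\|u\|$. Hence $I(v)\ge I(u)/9$. ∎

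### A.7 Theorem 4

Asymptotic notation refers to $N\to\infty$, uniformly over the allowed $d$ and $L$. Set
$$\Lambda=\frac L{\log N},\quad m=\lceil d^{3/7}\Lambda^{4/7}\rceil,\quad J=\lceil6\log_2L\rceil,\quad\delta_0=\frac1{(100\Lambda)^2},\quad\delta_1=\frac Jm.$$
Put $x_0=1-\delta_0$ and $x_1=1-\delta_1$. The assumption $\Lambda\ge d\log^{15}N$ implies
$$d\log^8N\le m\le L,\qquad\frac{dJ}{m^2}=o(1/L),\qquad\frac1{\delta_0m^2}\le C(m/d)^{3/2}.\tag{2}$$
It also implies $\delta_0\le1/L<\delta_1=o(1)$.

A *gadget* $H$ is a connected bipartite graph whose nodes may carry dangling edges, called *leaks*. Leaks count toward degrees, and toward $\mathcal E(g)$ with $g=0$ at their free ends. All degrees are at least $d$, and a marked node $i$ has degree exactly $d$.

Let $S_H=D^{-1/2}A_HD^{-1/2}$ have top eigenvalue $\rho$ and positive unit eigenvector $\xi$. Changing the signs of an eigenvector on one side of the bipartition negates its eigenvalue. In particular,
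$$\|p(S_H)e_i\|\ge\xi_i\max\{|p(\rho)|,|p(-\rho)|\}.\tag{3}$$

**Lemma 4.** *For each $x\in[L^{-3},x_0]$, there is a gadget with volume at most $L^8$ and $\xi_i\ge c/m$ that has the following properties.*

*(a) If $x\le x_1$, then $x-L^{-3}\le\rho\le x$, and $H$ has at most $Cm$ nodes.*

*(b) If $x>x_1$, then $|\rho-x|=o((1-x)/L)$, uniformly in $x$. Moreover, if $|p|\le1$ on $[-\rho,\rho]$ and $|p|\le L^{-3}$ on $[-x_1,x_1]$, then $\|p(S_H)e_i\|_1\le C\sqrt m\,\xi_i$.*

*Proof of (a).* Let $n=\max\{m,\lceil x^{-2}\rceil\}$. Truncate the binary expansion of $nx^2$ to $a+\sum_{j=1}^Jb_j2^{-j}$, where $a\ge1$ is an integer and $b_j\in\{0,1\}$.

Take a complete bipartite graph with sides $\mathcal X,\mathcal Y$, and add leaks to obtain the following degrees. The side $\mathcal X$ has $d$ nodes of degree $n$. The side $\mathcal Y$ has $a$ nodes of degree $d$, one of them marked, and one node of degree $2^jd$ for each $j$ with $b_j=1$. This is possible because $|\mathcal Y|\le nx^2+J\le n$. Also, $|\mathcal Y|\le2m$ and the volume is at most $CL^7$.

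The off-diagonal block of $S_H$ has rank one, so
$$\rho^2=\frac1n\sum_{y\in\mathcal Y}\frac d{d_y}\in[x^2-L^{-6},x^2],\qquad\xi_i^2=\frac1{2\sum_{y\in\mathcal Y} d/d_y}\ge\frac1{4m}.\qquad∎$$

*Proof of (b).* Put $\delta=1-x$ and $\varepsilon=\sqrt{d/m}=o(1)$. The gadget consists of a head and a tail.

The head is $\mathcal H=\mathcal X\cup\mathcal Y\cup\mathcal Z$, with $|\mathcal Y|=m$. The sizes $|\mathcal X|=n\in[d,Cm]$ and $|\mathcal Z|=k\in[1,m]$ will be chosen below. Join $\mathcal X$ completely to $\mathcal Y$, and join $\mathcal Z$ completely to a set $\mathcal W\subseteq\mathcal X$ of size $d$. Mark a node $i\in\mathcal Z$.

The tail $\mathcal T$ contains a node $o$ adjacent to all of $\mathcal Y$.

- If $\delta m^2\ge1$, then $\mathcal T=\{o\}$, and $o$ has $\lceil\delta m^2\rceil$ leaks.
- Otherwise, $o$ is followed by a row of $\ell=\lceil1/(\delta m^2)\rceil$ copies of $K_{d,d}$. A single edge joins $o$ to the first copy and each copy to the next. The last copy has one leak.

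In both cases, (2) gives $\mathrm{vol}(\mathcal T)\le C\varepsilon m^2$ and $|\mathcal T|\le Cm/\varepsilon$. The head has at most $Cm$ nodes and volume at most $Cm^2$.

**The tail.** Let $\mathcal E_{\mathcal T}$ be the part of $\mathcal E$ coming from edges and leaks that meet $\mathcal T$. For every function $g$ and every $u\in\mathcal T$, we have $g_u^2\le C\mathcal E_{\mathcal T}(g)/(\delta m^2)$. In the first case, this follows from the leaks at $o$. In the second, apply Cauchy–Schwarz along a path of length $O(\ell)$ to the leak. Summing over $\mathcal T$ gives
$$\delta\sum_{u\in\mathcal T}d_ug_u^2\le C\varepsilon\,\mathcal E_{\mathcal T}(g).\tag{4}$$

Fix $g=1$ on $\mathcal Y$, and minimize over the values on $\mathcal T$ the function
$$\mathcal E_{\mathcal T}(g)-\delta\sum_{u\in\mathcal T}d_ug_u^2=g_{\mathcal T}^T(xD_{\mathcal T}-A_{\mathcal T})g_{\mathcal T}-2mg_o+m.$$
By (4), applied to functions vanishing on $\mathcal Y$, the matrix $xD_{\mathcal T}-A_{\mathcal T}$ is positive definite. The minimizer $g_{\mathcal T}=m(xD_{\mathcal T}-A_{\mathcal T})^{-1}e_o$ is therefore positive, by the Neumann series. It satisfies $D^{-1}A_Hg=xg$ on $\mathcal T$, and it does not depend on $n$ or $k$.

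The minimum equals $m(1-g_o)$. By (4), this is within a factor of two of $\min\mathcal E_{\mathcal T}$, the effective conductance from $\mathcal Y$ to the free ends of the leaks. By the series law, that conductance is $\Theta(\min\{m,\delta m^2\})$. Thus
$$1-g_o=\Theta(\min\{1,\delta m\}).\tag{5}$$

**The head.** Let $z\in[1-2\delta_1,1]$ and $\tau=z^{-2}-1=o(1)$. Given $g=1$ on $\mathcal Y$, the equations $D^{-1}A_Hg=zg$ on $\mathcal X\cup\mathcal Z$ have the unique solution
$$g_{\mathcal X\setminus\mathcal W}=\frac1z,\qquad g_{\mathcal W}=\frac m{z(m-k\tau)},\qquad g_{\mathcal Z}=\frac{g_{\mathcal W}}z.\tag{6}$$
All these values lie in $[1,2]$.

**Choosing $n$ and $k$.** Take $z=x$ and combine the two solutions. The resulting positive vector satisfies the eigenvalue equation outside $\mathcal Y$. At $y\in\mathcal Y$, which has degree $n+1$,
$$(A_Hg)_y-x(n+1)=x\tau\,(n+h(k)-\omega),$$
where
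$$h(k)=\frac{dk}{x^2(m-k\tau)},\qquad\omega=\frac{x-g_o}{x\tau}.$$

By (5), $\omega=\Theta(\min\{1/\delta,m\})$. Set $n=\lfloor\omega\rfloor$. Then $cm/J\le n\le Cm$, and $n\ge d$ by (2). We have $h(0)=0$ and $h(m)\ge1$, and the increments of $h$ on $\{0,\dots,m\}$ are at most $Cd/m$. So some $k\in[1,m]$ satisfies $|n+h(k)-\omega|\le Cd/m$.

By the Collatz–Wielandt bounds, $\rho$ lies between the smallest and largest of the ratios $(D^{-1}A_Hg)_u/g_u$. Hence
$$|\rho-x|\le\frac{C\delta d}{mn}\le\frac{C\delta dJ}{m^2}=o(\delta/L).$$

**The top eigenvector.** Since $\mathcal E(D^{-1/2}\xi)=1-\rho\le2\delta$, inequality (4) gives $\|\xi\mathbf 1_{\mathcal T}\|^2\le C\varepsilon$. Consequently,
$$\|\xi\mathbf 1_{\mathcal H}\|^2\ge\tfrac12,\qquad\|\xi\|_1\le\sqrt{|\mathcal H|}+\sqrt{C\varepsilon|\mathcal T|}\le C\sqrt m.$$
An eigenvector with nonzero eigenvalue is constant on $\mathcal Y$, because these nodes have identical neighborhoods. By (6), $D^{-1/2}\xi$ therefore varies by at most a factor of two on the head. This gives $\xi_i\ge c/m$.

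**The other eigenvectors.** Extend $\xi$ to an orthonormal eigenbasis, and let $\zeta\ne\xi$ be a member with eigenvalue above $x_1$. By (6), the ratio $\zeta_u/\xi_u$ either vanishes on the head, or has constant sign there and varies by at most a factor of four. Since $\zeta\perp\xi$,
$$\frac{|\zeta_i|}{8\xi_i}\le|\langle\zeta,\xi\mathbf 1_{\mathcal H}\rangle|=|\langle\zeta,\xi\mathbf 1_{\mathcal T}\rangle|.$$
Bessel's inequality gives $\sum_\zeta\zeta_i^2\le C\varepsilon\xi_i^2$. By bipartiteness, the same bound holds for eigenvalues in $(-\rho,-x_1)$.

Write $p(S_H)e_i=u'+u''$, where $u'$ is the component with eigenvalues $\pm\rho$. Then $\|u'\|_1\le2\xi_i\|\xi\|_1\le C\sqrt m\,\xi_i$. The assumptions on $p$ give
$$\|u''\|^2\le C\varepsilon\xi_i^2+L^{-6}\le C\varepsilon\xi_i^2.$$
The gadget has at most $Cm/\varepsilon$ nodes, so $\|u''\|_1\le C\sqrt m\,\xi_i$ as well. ∎

*Proof of Theorem 4.* Take a clique on $N$ nodes and one gadget for every multiple of $L^{-3}$ in $[L^{-3},x_0]$. Attach each leak to its own clique node. The gadgets have total volume at most $L^{11}<N$, so this is possible. The resulting graph is connected and has the required size and minimum degree.

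The case $p=0$ is trivial. Otherwise, scale $p$ so that $\max_{[-x_0,x_0]}|p|=1$. Then
$$\max_{[-1,1]}|p|\le T_L(1/x_0)\le e^{2L\sqrt{\delta_0}}=N^{1/50}.\tag{7}$$

**Selecting a gadget.** We claim that for some gadget, $u=p(S_H)e_i$ satisfies
$$\|u\|\ge L^{-5},\qquad\bar I(u)\le Cm.\tag{8}$$
Let $B=\max_{[-x_1,x_1]}|p|$.

Suppose first that $B>L^{-3}$, and let $x^*$ attain this maximum. Some gadget from Lemma 4(a) has $\rho\le x_1$ within $2L^{-3}$ of $|x^*|$. Markov's inequality on $[-x_1,x_1]$ gives $\max_\pm|p(\pm\rho)|\ge B/2$. By (3), $\|u\|\ge L^{-5}$. Since $u$ has at most $Cm$ nonzero entries, (8) follows.

Suppose instead that $B\le L^{-3}$. Choose $x^*\in[-x_0,x_0]$ with $|p(x^*)|=1$, and write $|x^*|=x_0\cos\theta^*$ with $\theta^*\in[0,\pi/2]$. By Bernstein's inequality, $\max_\pm|p(\pm x)|\ge1/2$ throughout the interval
$$\Omega=\{x_0\cos\theta:\ \theta^*\le\theta\le\theta^*+1/(2L)\}.$$
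Hence $\Omega\subset(x_1,x_0]$. Its length is at least $c(\theta^*+1/L)/L$, and each $x\in\Omega$ has $1-x\le C(\theta^*+1/L)$.

The middle third of $\Omega$ therefore contains a multiple of $L^{-3}$. By Lemma 4(b), the corresponding gadget has $\rho\in\Omega$. In particular $\rho\le x_0$, so the same lemma gives $\|u\|_1\le C\sqrt m\,\xi_i$. By (3), $\|u\|\ge\xi_i/2$. This proves (8).

**Passing to the whole graph.** Extend $u$ by zero and let $v=p(S)e_i$. Obtain $S_0$ from $S$ by setting the entries on leaks to zero. Then $\|S_0\|\le1$ and $u=p(S_0)e_i$. The matrix $\Delta=S-S_0$ is supported on disjoint stars whose leaves have degree $N$ in the graph. Hence $\|\Delta\|\le N^{-1/2}$.

For $l\ge1$, the Chebyshev recurrence gives
$$T_l(S)-T_l(S_0)=U_{l-1}(S)\Delta+2\sum_{j=1}^{l-1}U_{l-1-j}(S)\,\Delta\,T_j(S_0),$$
which has norm at most $l^2\|\Delta\|$. With (7), this yields $\|v-u\|\le2L^3N^{-0.48}$.

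Let $\mathcal U$ consist of all gadget nodes and all clique nodes that receive a leak. Since $|\mathcal U|\le2L^{11}$,
$$\|(v-u)\mathbf 1_{\mathcal U}\|_1\le CL^9N^{-0.48}.$$
Outside $\mathcal U$, all degrees equal $N-1$, and $v$ is constant by symmetry. The identity $\sum_j\sqrt{d_j}\,v_j=p(1)\sqrt d$ therefore gives
$$\sqrt{N-1}\,\|v\mathbf 1_{V\setminus\mathcal U}\|_1\le|p(1)|\sqrt d+\sum_j\sqrt{d_j}\,|u_j|+\sqrt N\,\|(v-u)\mathbf 1_{\mathcal U}\|_1.$$
By (7) and the volume bound, each of the first two terms is at most $L^4N^{1/50}$. Altogether,
$$\|v-u\|_1\le CL^9N^{-0.48}\le\tfrac12L^{-5}\le\tfrac12\|u\|,$$
where the middle inequality uses $L\le N^{1/30}$. Thus $\|v\|\ge\frac12\|u\|$ and $\|v\|_1\le\frac32\|u\|_1$. We conclude that $\bar I_i(p)\le9\bar I(u)\le Cm$. ∎

## B Limitations and Future Directions

**Model.** Like the filter-specific bounds of [1], our results concern linearized networks. They do not limit networks with nonlinearities between aggregation steps. Our guarantees assume perfect homophily, so they omit the cost of mixing classes at large depth.

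**Hard instances.** The results are worst-case statements and do not predict behavior on typical networks. The examples in §4 rely on exact eigenvalue coincidences. Theorem 4 needs only approximate tuning, but it concerns shared weights and the worst-served node. The optimal bounded-depth exponent for SYM with node-specific weights remains open.

**Parameter ranges.** Theorem 2 leaves a logarithmic gap at $\gamma=1-1/\sqrt2$. We have not optimized the exponents $16$ and $1/30$ in Theorem 4. Some upper restriction on $L$ is necessary: for fixed $d$, Theorem 2 gives order $N^{2/3}$ at $L=N-1$, which exceeds $L^{4/7}$. Locating the transition between the two regimes is open.
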